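\documentclass[pre,aps]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\aSP}{\alpha_{\rm SP}}

\begin{document}

\title{Survey propagation overestimates the bicoloring threshold\\
of random 3- and 4-uniform hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the one-step (1RSB) cavity prediction is not the
bicoloring threshold of random 3-uniform and 4-uniform hypergraphs, nor
the satisfiability threshold of random NAE-3-SAT and NAE-4-SAT. There is
an interval of densities in which every non-trivial distribution of
surveys has strictly positive complexity, while with high probability
every coloring violates a positive fraction of the hyperedges. We first
show that a solution whose surveys prefer one color is always improved
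by a second step of replica symmetry breaking. We then show that the
remaining solutions are unstable whenever their complexity vanishes.
\end{abstract}

\maketitle

\section{Introduction}

A bicoloring of a hypergraph gives one of two colors to each vertex in
such a way that no hyperedge is monochromatic. We consider $N$ vertices
and $M=\lfloor\alpha N\rfloor$ hyperedges, called edges for short, which
are independent uniform sets of $k\ge3$ vertices. With the colors
written as spins $\sigma_i=\pm1$, the Hamiltonian is
\begin{equation}
\mathcal H(\sigma)=\sum_{a=1}^M
\mathbf 1\{\sigma_{i_{a1}}=\dots=\sigma_{i_{ak}}\}\;.
\end{equation}
If each occurrence of a spin is multiplied by an independent fair sign,
one obtains random NAE-$k$-SAT. Everything below applies to both models.
Zakharov \cite{Zakharov} has proved that each has a threshold
$\alpha_c$: with high probability $\min\mathcal H=0$ for
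$\alpha<\alpha_c$, and $\min\mathcal H>0$ for $\alpha>\alpha_c$.

The cavity method predicts that $\alpha_c$ is the density $\aSP$ at
which the complexity of the survey propagation (SP) solution vanishes
\cite{MPZ,MMZ}. Castellani, Napolano, Ricci-Tersenghi and Zecchina
\cite{CNRZ} carried out this computation for $k=3$. They found
$\aSP\simeq2.105$, in agreement with their simulations of small systems.

For closely related thresholds the prediction is now a theorem. Ding,
Sly and Sun proved it for regular NAE-$k$-SAT and for $k$-SAT when $k$
is large \cite{DSSnae,DSS}, and Achlioptas and Vorobyev have proved it
for $k$-SAT for every $k\ge3$ \cite{AV}. For NAE-$k$-SAT the threshold
is known up to an error that vanishes as $k\to\infty$ \cite{CP}. For
NAE-3-SAT the classical bounds are $1.514\le\alpha_c\le2.215$
\cite{ACIM}, and the interpolation method \cite{FL,PT} leads to the
non-strict inequality $\alpha_c\le\aSP$.

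Gabri\'e, Dani, Semerjian and Zdeborov\'a \cite{GDSZ} argued, by a
non-rigorous stability analysis, that bicoloring with $k=3$ and $k=4$ is
an exception. In this work we prove that $\alpha_c<\aSP$ in both cases.
We also prove that the prediction cannot be repaired by choosing another
distribution of surveys, including those that break the color symmetry
assumed in Ref.~\cite{CNRZ}. To our knowledge this is the first proof
that SP misplaces the satisfiability threshold of one of the standard
random constraint satisfaction problems.

The closest rigorous result is due to Bartha, Sun and Zhang \cite{BSZ}.
They showed that the 1RSB ground state energy of regular NAE-$k$-SAT is
incorrect for large $k$, at densities far above the threshold. We share
with them, and with Toninelli \cite{Toninelli}, the idea of turning an
instability into a strictly better interpolation bound. Here the order
parameter is an unknown distribution and there is no large parameter. We
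never compute that distribution: we derive its instability from the
vanishing of its complexity.

\section{The 1RSB and 2RSB complexities}

\subsection{Surveys and statement of the result}

Throughout, $c=k\alpha$ is the mean connectivity and $D$ is a Poisson
variable of mean $c$. Constants $C$ depend only on $k$ and on an upper
bound for $\alpha$.

A \emph{survey} is a pair $p=(p^+,p^-)\in[0,1)^2$ with $p^++p^-\le1$.
Its entries are the probabilities that a vertex is forced to each color.
Its \emph{flip} is $\bar p=(p^-,p^+)$, and it is \emph{unbiased} if
$p=\bar p$. An edge that receives $p_1,\dots,p_{k-1}$ forbids the color
$\pm$ to its last vertex with probability
\begin{equation}\label{w}
w^\pm=\prod_{j=1}^{k-1}p_j^\pm\;.
\end{equation}
For a vertex that receives $w_1,\dots,w_D$, put
$\Pi^\pm=\prod_a(1-w_a^\pm)$ and $\Pi^0=\prod_a(1-w_a^+-w_a^-)$. The
probability that some color remains available, and the output survey,
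are
\begin{equation}\label{site}
A=\Pi^++\Pi^--\Pi^0\;,\qquad p^\pm=\frac{\Pi^\pm-\Pi^0}{A}\;.
\end{equation}
The costs of a vertex and of an edge are
\begin{equation}
U=-\log A\;,\qquad V=-\log B\;,\qquad
B=1-\prod_{j=1}^kp_j^+-\prod_{j=1}^kp_j^-\;.
\end{equation}

Let all incoming surveys be independent with law $\pi$. We call $\pi$
\emph{admissible} if it is invariant under the flip and $\E V<\infty$.
An admissible law may well charge biased surveys. It is \emph{trivial}
if it is the point mass at $(0,0)$. Its complexity is
\begin{equation}\label{S1}
\Sigma_\alpha(\pi)=(k-1)\alpha\,\E V-\E U\;.
\end{equation}
We write $T\pi$ for the law of the output in Eq.~(\ref{site}), and we
call $\pi$ a \emph{solution} if $T\pi=\pi$. We denote by $\aSP$ any
density at which a non-trivial solution carried by unbiased surveys has
zero complexity; uniqueness is not needed. For $k=3$ these are the
equations of Ref.~\cite{CNRZ} at reweighting parameter $\mu=\infty$,
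with $\eta=1-w^+-w^-$. Optimizing over all laws gives
\begin{equation}
\alpha_1=\inf\{\alpha>0:\ \Sigma_\alpha(\pi)\le0
\text{ for some non-trivial admissible }\pi\}\;.
\end{equation}
This is finite, because the point mass at $(\frac12,\frac12)$ has
$\Sigma_\alpha\le\log2+\alpha\log(1-2^{1-k})$.

A \emph{two-step trial} consists of a number $m\in(0,1)$ and a random
flip-invariant law $P$ whose mean is admissible. Each incoming survey is
now drawn from its own independent copy of $P$. Let $\E'$ denote the
average over the surveys, given $D$ and these copies. We set
\begin{equation}\label{S2}
\Sigma^{(2)}_\alpha(P,m)=\frac1m\E\log\E'e^{-mU}
-\frac{(k-1)\alpha}{m}\E\log\E'e^{-mV}\;,
\end{equation}
and let $\alpha_2$ be the infimum of the densities at which
(\ref{S2}) is negative for some trial.

\begin{theorem}\label{main}
Let $k=3$ or $k=4$. For random hypergraph bicoloring and for random
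NAE-$k$-SAT,
\[
\alpha_c\le\alpha_2<\alpha_1<\aSP\;.
\]
For $\alpha_2<\alpha<\alpha_1$ every non-trivial admissible law has
strictly positive complexity, and yet there is $\delta>0$ such that
$\min\mathcal H\ge\delta N$ with high probability.
\end{theorem}

All the lemmas below except the last hold for every $k\ge3$.

\subsection{Surveys and fields}

A sequence of laws may push its mass towards the excluded corners
$(1,0)$ and $(0,1)$. The limit is then described by real
zero-temperature cavity fields, like those of Ref.~\cite{MZ}, and we
have to treat these together with the surveys.

A \emph{field} is a pair $p\in[0,\infty)^2$ with $p^+p^-=0$. For fields
the rules are
\begin{equation}\label{fields}
w^\pm=\min_{j<k}p_j^\pm\;,\quad S^\pm=\sum_aw_a^\pm\;,\quad
U=\min(S^+,S^-)\;,\quad p^\pm=S^\mp-U\;,\quad
V=\min_{j\le k}p_j^++\min_{j\le k}p_j^-\;.
\end{equation}
Admissibility, $T$, $\Sigma$ and $\Sigma^{(2)}$ are defined as before.
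The word \emph{message} refers to either kind. The numbers
$\alpha_1,\alpha_2$ always refer to surveys.

For both kinds the rules are continuous and commute with a global flip,
and $U=0$ when $D\le1$. If $p$ is the output of $w_1,\dots,w_D$, and $w$
is built from $p_1,\dots,p_{k-1}$, direct substitution gives the cavity
identity
\begin{equation}\label{cavity}
U(w_1,\dots,w_D,w)=U(w_1,\dots,w_D)+V(p_1,\dots,p_{k-1},p)\;.
\end{equation}
The edge cost is a positive mixture of products,
\begin{equation}\label{mixture}
V(p_1,\dots,p_k)=\int\prod_{j=1}^k\phi_z(p_j)\,dz\;,\qquad
0\le\phi_z\le1\;.
\end{equation}
For surveys, $z=(a,b)$ runs over the non-zero pairs of non-negative
integers with weights $\binom{a+b}{a}/(a+b)$, and
$\phi_z=(p^+)^a(p^-)^b$. For fields, $z=(\pm,s)$ with Lebesgue measure
on $s>0$, and $\phi_z=\mathbf 1\{p^\pm>s\}$. In both cases the numbers
$M_z(\pi)=\int\phi_z\,d\pi$, known for almost every $z$, determine
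$\pi$.

Define the strength of a survey as $|p|=-\log(1-\max p^\pm)$, and that
of a field as $|p|=\max p^\pm$. In the notation of Eq.~(\ref{cavity}),
\begin{equation}\label{strength}
V\le|w|\le\min_{j<k}|p_j|\;,\qquad |p|\le\sum_a|w_a|\;,\qquad
U(w_1,\dots,w_D)\le DW\;,
\end{equation}
where $W$ is the second largest of the $|w_a|$, and $W=0$ if $D\le1$.
For surveys the second bound follows from $1-p^\pm=\Pi^\mp/A\ge\Pi^\mp$.
The third follows from Eq.~(\ref{cavity}) on adding the edges one at a
time, strongest first.

Let $F(s)=\pi(|p|>s)$ and $L=\int_0^\infty F^k\,ds$. Then
\begin{equation}\label{tails}
F(s)\le(L/s)^{1/k}\;,\qquad
\Prob(W>s\mid D)\le D(D-1)F(s)^{2k-2}\;,\qquad
\E[U\mid D]\le D^3L\;.
\end{equation}
For a flip-invariant law of fields, $\E V=2^{1-k}L$. For a
flip-invariant law of surveys,
\begin{equation}\label{EV}
C^{-1}\int_1^\infty F^k\,ds\le\E V\le L\;.
\end{equation}
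The upper bound holds because $V\le\min_{j\le k}|p_j|$. For the lower
bound let $s\ge1$. With probability $2^{1-k}F(s)^k$ all $k$ surveys have
strength above $s$ and prefer the same color, and then
$V\ge-\log(1-(1-e^{-s})^k)\ge s/C$.

Thus, for flip-invariant laws, admissibility means $L<\infty$. By
(\ref{tails}) and Jensen's inequality, (\ref{S1}) and (\ref{S2}) are
finite and continuous in $\alpha$. By (\ref{strength}), the tail of
$T\pi$ is at most $\E[D\,F(s/D)^{k-1}]$. So a tail $O(s^{-\gamma})$ for
$\pi$ gives a tail $O(s^{-(k-1)\gamma})$ for $T\pi$. It follows that $T$
preserves admissibility and, by iteration, that \emph{under an
admissible solution all moments of $|p|$, $U$ and $V$ are finite}.

Finally we compare the two kinds of messages. To a survey $p$ associate
the field $h(p)$ with
$h^\pm=\max\{0,\log[(1-p^\mp)/(1-p^\pm)]\}$. We have
\[
0\le-\log(1-p^\pm)-h^\pm\le\log2\;,\qquad
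1\le\frac{1-w^\pm}{\max_j(1-p_j^\pm)}\le k-1\;,\qquad
1\le\frac{A}{\max\Pi^\pm}\le2\;.
\]
Replacing every incoming survey by its field therefore changes the costs
by
\begin{equation}\label{compare}
|U_{\rm survey}-U_{\rm field}|\le C(D+1)\;,\qquad
|V_{\rm survey}-V_{\rm field}|\le C\;.
\end{equation}
For the second bound we used $V=U(w,\bar p_k)$, which holds for both
kinds.

\begin{lemma}\label{positive}
If $0<\alpha\le\alpha_2$, then $\Sigma^{(2)}_\alpha\ge0$ for all trials
and $\Sigma_\alpha\ge0$ for all admissible laws, of surveys or of
fields.
\end{lemma}

\begin{proof}
For trials of surveys this follows from the definition of $\alpha_2$ and
continuity in $\alpha$. Given a trial $(P,m)$ of fields, map each field
$p$ to the survey with entries $1-e^{-yp^\pm}$, whose associated field
is $yp$. Call the resulting random law $P_y$. By (\ref{compare}),
$y^{-1}\Sigma^{(2)}_\alpha(P_y,m/y)\to\Sigma^{(2)}_\alpha(P,m)$ as
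$y\to\infty$. Lastly, for the deterministic choice $P=\pi$, monotone
convergence gives $\Sigma^{(2)}_\alpha(\pi,m)\to\Sigma_\alpha(\pi)$ as
$m\to0$.
\end{proof}

\subsection{Interpolation bound}

The next lemma is the argument of Franz and Leone \cite{FL} and of
Panchenko and Talagrand \cite{PT}. We include it to cover both models
and odd $k$.

\begin{lemma}\label{interpolation}
If $\alpha>\alpha_2$, there is $\delta>0$ such that
$\min\mathcal H\ge\delta N$ with high probability.
\end{lemma}

\begin{proof}
By monotonicity in the number of edges, we may assume that some trial of
surveys has $\Sigma^{(2)}_\alpha(P,m)<0$. Changing one edge changes
$\min\mathcal H$ by at most one. By the bounded differences inequality
it is therefore enough to show $\liminf\E\min\mathcal H/N>0$. At a cost
$o(N)$, we take a Poisson number of edges, each with independent uniform
vertices.

We use Ruelle's cascade \cite[Sec.~2.3]{Panchenko}. For $0<m_1<m_2<1$
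there are random probability weights $(v_\gamma)_{\gamma\in\mathbb N^2}$
with the following property. If $X$ is bounded, and the $\omega$'s are
i.i.d.\ uniform variables independent of the weights, then
\begin{equation}\label{ruelle}
\E\log\sum_\gamma v_\gamma
e^{X(\omega_{\gamma_1},\omega_{\gamma_1\gamma_2})}
=\frac1{m_1}\log\E'\big(\E''e^{m_2X}\big)^{m_1/m_2}\;.
\end{equation}
Here $\E'$ and $\E''$ average the first and second argument of $X$. The
right side is additive over independent terms of $X$.

An \emph{external spin} is an array $(\eta^\gamma)$ generated as
follows. Draw a copy of $P$. For each $\gamma_1$ draw a survey $p$ from
it. For each $\gamma_2$ let $\eta^\gamma$ be $+,-,0$ with probabilities
$p^+,p^-,1-p^+-p^-$. For $t\in[0,1]$ take three independent Poisson
families of edges, with fresh external spins in every edge:
\begin{itemize}
\item ordinary edges, with mean number $t\alpha N$;
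\item edges with one ordinary vertex and $k-1$ external spins, with mean
number $(1-t)k\alpha N$;
\item edges with $k$ external spins, with mean number $t(k-1)\alpha N$.
\end{itemize}
In NAE-SAT every occurrence of an ordinary vertex carries a fair sign.
Let $\mathcal H_t(\sigma,\gamma)$ count the edges whose entries are all
$+$ or all $-$, and put
$\varphi(t)=N^{-1}\E\log\sum_{\sigma,\gamma}v_\gamma
e^{-\beta\mathcal H_t}$.

Given $n$ replicas of $(\sigma,\gamma)$ from the Gibbs measure, let
$Q_\tau$ be the probability that a fresh ordinary entry takes the values
$\tau\in\{\pm\}^n$ in them. Let $R_\tau$ be the same probability for a
fresh external spin. Differentiating the Poisson means and expanding the
logarithm gives
\[
\varphi'(t)=-\alpha\sum_{n\ge1}\frac{(1-e^{-\beta})^n}{n}\,
\E\Big\langle\sum_\tau\big[Q_\tau^k-kQ_\tau R_\tau^{k-1}
+(k-1)R_\tau^k\big]\Big\rangle\le0\;,
\]
by convexity of $Q^k$ on $[0,\infty)$.

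Evaluate $\varphi(1)\le\varphi(0)$ with Eq.~(\ref{ruelle}),
conditionally on the edges and the copies of $P$. At $t=0$ the signs can
be absorbed into the external spins, by flip invariance. Take
$m_2=\mu/\beta$ and $m_1=mm_2$, multiply by $m_2$, and let
$\beta\to\infty$. The result is
\[
-\frac{\mu}{N}\E\min\mathcal H\le
\frac1m\E\log\E'\big(\E''e^{-\mu\min(n^+,n^-)}\big)^m
-\frac{(k-1)\alpha}{m}\E\log\E'\big(B+(1-B)e^{-\mu}\big)^m\;,
\]
where $n^\pm$ counts the edges at a vertex that forbid the color $\pm$.
As $\mu\to\infty$ the two quantities raised to the power $m$ decrease to
$A$ and $B$, so the right side tends to $\Sigma^{(2)}_\alpha(P,m)$. It
is thus negative for some finite $\mu$, independently of $N$.
\end{proof}

\section{The optimal 1RSB solution}

\subsection{Existence}

\begin{lemma}\label{existence}
We have $\alpha_1>0$, and there is a non-trivial admissible law $\pi$,
of surveys or of fields, with $\Sigma_{\alpha_1}(\pi)\le0$.
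\end{lemma}

\begin{proof}
We first exclude laws of surveys close to the trivial one. Let
$\epsilon=\E p^+$. From $U\le(1-e^{-U})(1+U)$ and (\ref{strength}), and
from a union bound,
\[
U\le(1+D)(1-A)+D\max(W-1,0)\;,\qquad
1-A\le\sum_{a\ne b}w_a^+w_b^-\;.
\]
Moreover $\E V\ge2\epsilon^k$ and $F(1)\le4\epsilon$. With (\ref{tails})
and (\ref{EV}) this gives
\[
\E U\le C\alpha^2\Big(\epsilon^{2k-2}+\int_1^\infty F^{2k-2}ds\Big)
\le C'\alpha^2\epsilon^{k-2}\,\E V\;.
\]
So a non-trivial law with $\Sigma_\alpha\le0$ has
$\alpha\epsilon^{k-2}\ge1/C'$.

Choose $\alpha^{(n)}\to\alpha_1$ and non-trivial admissible laws $\pi_n$
with $\Sigma_{\alpha^{(n)}}(\pi_n)\le0$. By what we have just shown,
$\alpha_1>0$ and $\epsilon_n$ stays away from zero. Along a subsequence,
$L_n$ is either bounded or divergent.

Suppose it is bounded. The first bound in (\ref{tails}) makes $(\pi_n)$
tight; let $\pi$ be a weak limit point. The second bound gives $W$ a
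tail of exponent $(2k-2)/k>1$, so $U$ is uniformly integrable for each
$D$. The third bound controls the sum over $D$. Hence $\E U$ converges,
while $\E V$ is lower semicontinuous. The limit $\pi$ is admissible, has
$\epsilon>0$, and satisfies $\Sigma_{\alpha_1}(\pi)\le0$.

Suppose instead that $L_n\to\infty$. Let $\tilde\pi_n$ be the law of the
field $h(p)/L_n$. Its value of $L$ tends to one, so its value of $\E V$
tends to $2^{1-k}$. By (\ref{compare}),
$\Sigma_{\alpha^{(n)}}(\tilde\pi_n)\le C/L_n$. The same compactness
argument gives an admissible law of fields with
$\Sigma_{\alpha_1}\le0$. It has $\E U\ge(k-1)\alpha_12^{1-k}>0$, so it
is not trivial.
\end{proof}

\subsection{Self-consistency equations}

Let $\pi$ and $\pi'$ be admissible laws of the same kind, and put
$\nu=\pi'-\pi$ and $\pi_t=\pi+t\nu$. For fixed $D$, the mean of $U$
under $\pi_t$ is a polynomial in $t$. When each input has law $\pi$ or
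$\pi'$, this mean is at most $D^3(L+L')$, as in (\ref{tails}). Its
$j$-th derivative on $[0,1]$ is therefore bounded by
$(2kD)^jD^3(L+L')$. Thus $\Sigma_\alpha(\pi_t)$ is smooth and can be
differentiated term by term. The identity $\E[Df(D)]=c\,\E f(D+1)$ and
Eqs.~(\ref{cavity}) and (\ref{mixture}) give
\begin{equation}\label{first}
\frac{d}{dt}\Sigma_\alpha(\pi_t)=(k-1)c\int M_z(\nu)\,M_z(\pi_t)^{k-2}
\big[M_z(\pi_t)-M_z(T\pi_t)\big]\,dz\;.
\end{equation}
This yields the following lemma; see Refs.~\cite{CKPZ,AV} for statements
of the same type in other models.

\begin{lemma}\label{fixed}
If $\pi$ minimizes $\Sigma_\alpha$ among the admissible laws of its
kind, then $T\pi=\pi$.
\end{lemma}

\begin{proof}
Take $\pi'=T\pi$. At $t=0$ the derivative (\ref{first}) equals
$-(k-1)c\int M_z(\nu)^2M_z(\pi)^{k-2}dz$, and it cannot be negative.
Hence $M_z(\nu)=0$ almost everywhere outside the set
$Z=\{z:M_z(\pi)=0\}$. On $Z$ we have $M_z(\nu)=M_z(T\pi)\ge0$, so
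Eq.~(\ref{first}) becomes
\[
\frac{d}{dt}\Sigma_\alpha(\pi_t)=(k-1)c\,t^{k-2}
\Big[t\int_ZM_z(\nu)^kdz-\int_ZM_z(\nu)^{k-1}M_z(T\pi_t)\,dz\Big]\;.
\]
As $t\to0$, $T\pi_t\to T\pi$ in total variation. By Fatou's lemma the
upper limit of the bracket is at most $-\int_ZM_z(\nu)^kdz$. Minimality
forces this integral to vanish, and so $\nu=0$.
\end{proof}

\section{Instability of biased solutions}

A hypergraph does not distinguish the two colors. A bias in a message
must therefore come from randomness that is not contained in the
hypergraph. In the language of Aldous and Bandyopadhyay \cite{AB}, a
biased solution is not endogenous. We now show that moving this extra
randomness to a second level strictly lowers the complexity.

\begin{lemma}\label{biased}
Let $\pi$ be an admissible solution, of surveys or of fields, with
$\pi(p^+\ne p^-)>0$. Then some two-step trial of the same kind has
$\Sigma^{(2)}_\alpha(P,m)<\Sigma_\alpha(\pi)$.
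\end{lemma}

\begin{proof}
Let $\mathcal T$ be the Galton--Watson hypertree in which each vertex
has a Poisson$(c)$ number of descending edges, each with $k-1$ new
vertices. Put independent messages of law $\pi$ at depth $n$ and
propagate them to the root. Since $T\pi=\pi$, these constructions are
consistent in $n$. They define messages on all of $\mathcal T$, in such
a way that the decorated subtrees of the children of the root are
independent copies of the whole.

Let $P$ be the conditional law of the root message given $\mathcal T$.
Its mean is $\pi$. The conditional law given the first $n$ generations
is flip-invariant, because $\pi$ is. By martingale convergence $P$ is
flip-invariant too. By construction, if the inputs of a vertex are drawn
from independent copies of $P$, then the conditional law of its output
is again a copy of $P$.

For $Y\ge0$ we have $0\le\log\E'e^{-mY}+m\E'Y\le m^2\E'Y^2/2$. The costs
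have finite second moments, so dominated convergence gives
\begin{equation}\label{expansion}
\Sigma^{(2)}_\alpha(P,m)=\Sigma_\alpha(\pi)
+\frac m2\big[\E\Var'U-(k-1)\alpha\,\E\Var'V\big]+o(m)\;.
\end{equation}
We must show that the bracket is negative.

Under $\E'$, use the orthogonal Hoeffding decomposition of a function of
independent variables \cite{ES}. Write $U=\sum_SU_S$, where $U_S$
depends on $(w_a)_{a\in S}$. Decompose $V(p_1,\dots,p_k)$ in the same
way, and let $v_j$ be the expected squared norm of one of its components
of order $j$. Then $\E\Var'V=\sum_{j\ge1}\binom kjv_j$.

Fix an edge $a$. By Eq.~(\ref{cavity}), $U$ is the sum of a term that
does not depend on $w_a$ and of $V(p_1,\dots,p_{k-1},p)$. Here
$p_1,\dots,p_{k-1}$ are the inputs of $a$, and $p$ is the output of the
other edges. Consequently
\[
\sum_{S\ni a}\|U_S\|^2=\big\|V-\E'[V\mid p]\big\|^2\;,\qquad
\|U_{\{a\}}\|^2=\Var'\,\E'[V\mid p_1,\dots,p_{k-1}]\;.
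\]
Add these two equations, sum over $a$ and average. By the Poisson
identity, the sum over $a$ gives a factor $c$, and the conditional law
of $p$ becomes an independent copy of $P$. We obtain
\begin{equation}\label{variance}
2\,\E\Var'U+R=k\alpha\Big\{\sum_{j\ge1}
\Big[\binom kj+\binom{k-1}j\Big]v_j-v_1\Big\}\;,\qquad
R=\E\sum_{|S|\ge3}(|S|-2)\|U_S\|^2\;.
\end{equation}
The coefficient of $v_1$ is $2(k-1)k\alpha$. For $j\ge2$ the coefficient
of $v_j$ is $(2k-j)\binom kj\alpha\le2(k-1)\binom kj\alpha$. So the
bracket in Eq.~(\ref{expansion}) is at most $-R/2$.

Suppose that $R=0$. Then, for every $D$ and conditionally on the copies
of $P$, the cost $U$ is almost surely a sum of functions of at most two
of the $w_a$. Let $\varepsilon\in\{\pm1\}^D$ indicate which of the $w_a$
are flipped. Each such flip preserves the conditional law. Hence, for
almost every $(w_1,\dots,w_D)$, the cost is a polynomial of degree at
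most two in $\varepsilon$.

By continuity this remains true when all the $w_a$ equal one point $w$
in the support of their common law. The polynomial is then symmetric and
even, so it has the form $a_D+b_Dn^2$ with $n=\sum_a\varepsilon_a$. On
the other hand, up to an error of at most $\log2$, it equals
\[
\frac D2(s^++s^-)-\frac{|n|}2\,|s^+-s^-|\;,
\]
where $s^\pm=-\log(1-w^\pm)$ for surveys and $s^\pm=w^\pm$ for fields.
Comparing $n=0,D/2,D$ for large multiples $D$ of four gives $s^+=s^-$.
Thus $w^+=w^-$ almost surely. Every output is then unbiased, contrary to
the assumption on $\pi=T\pi$. Therefore $R>0$.
\end{proof}

\section{Instability of unbiased solutions}

\subsection{Complexity}

In this section $\pi$ is a non-trivial solution carried by surveys
$(x,x)$, with $0\le x\le\frac12$. We write $w$ for the common value of
$w^\pm$, and put
\[
r=\frac{w}{1-w}\le r_*=\frac1{2^{k-1}-1}\;,\qquad
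\zeta=\prod_{a=1}^D(1-r_a)\;,\qquad
\lambda_n=c\,\E\big[1-(1-r)^n\big]\;,\qquad \lambda=\lambda_1>0\;.
\]
Equation (\ref{site}) and the Poisson generating function give
\begin{equation}\label{xzeta}
A=(2-\zeta)\prod_a(1-w_a)\;,\qquad x=\frac{1-\zeta}{2-\zeta}\;,\qquad
\E\zeta^n=e^{-\lambda_n}\;.
\end{equation}
With $\rho=1-r$ we have $-\log(1-w)=\log(2-\rho)$, and
Eq.~(\ref{cavity}) gives
$V=\log(2-\rho)+\log(2-\zeta)-\log(2-\rho\zeta)$. The series
$\log(2-y)=\sum_{n\ge1}(1-y^n)/(n2^n)$ now yields
\[
\E U=\sum_{n\ge1}\frac{\lambda_n-1+e^{-\lambda_n}}{n2^n}\;,\qquad
c\,\E V=\sum_{n\ge1}\frac{\lambda_n(1-e^{-\lambda_n})}{n2^n}\;.
\]
The complexity is thus a weighted sum of values of one elementary
function:
\begin{equation}\label{series}
\Sigma_\alpha(\pi)=\sum_{n\ge1}\frac{\Phi(\lambda_n)}{n2^n}\;,\qquad
\Phi(y)=1-\frac yk-e^{-y}\Big(1+\frac{k-1}{k}\,y\Big)\;.
\end{equation}

\subsection{The stability condition}

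We test $\pi$ by giving a small bias to its most frozen surveys. This is
a variational form of the stability analyses of
Refs.~\cite{MPR,MMZ,GDSZ}. Let $u$ be a product of $k-2$ independent
copies of $x$, and define
\begin{equation}\label{kappa}
\theta=\frac{u}{2-u}\le r_*\;,\qquad b=\frac{(1-r_*)^2}{2}\;,\qquad
\kappa=\frac{(k-1)\,c\,\E\theta^2}{(1-be^{-\lambda})^2}\;.
\end{equation}

\begin{lemma}\label{unstable}
If $\kappa>1$, some admissible law of surveys $\pi'$ has
$\Sigma_\alpha(\pi')<\Sigma_\alpha(\pi)$.
\end{lemma}

\begin{proof}
Assume that $\pi$ is a minimizer. Along an admissible path $\pi+t\nu$,
the first derivative at zero vanishes by Eq.~(\ref{first}). To write the
second derivative, let $u,u',\zeta$ be independent, with $u'$
distributed as $u$. Put $w=up$, $w'=u'p'$ and
\begin{align*}
K_V(p,p')&=-\E\log\big[1-u(p^+p'^+ +p^-p'^-)\big]\;,\\
K_U(p,p')&=-\E\log\frac{(1-w^+)(1-w'^+)+(1-w^-)(1-w'^-)
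-\zeta(1-w^+-w^-)(1-w'^+-w'^-)}{2-\zeta}\;.
\end{align*}
The second kernel is the mean increase of $U$ when two edges are added.
Both are bounded and continuous, since $u,u'\le\frac12$.

The edge term of $\Sigma_\alpha$ contributes $(k-1)^2cK_V$ to the second
derivative. In the vertex term, two factors $\nu$ on the same edge
contribute $-(k-1)(k-2)cK_V$, by Eq.~(\ref{cavity}) and $T\pi=\pi$. Two
factors on different edges contribute $-(k-1)^2c^2K_U$. Minimality
therefore implies
\begin{equation}\label{second}
\iint\big[K_V-(k-1)cK_U\big]\,d\nu\,d\nu\ge0\;.
\end{equation}

Write $q_s=(\frac12+s,\frac12-s)$. The point $q_0$ lies in the support
of $\pi$, because $D$ is unbounded and so $\zeta$ takes arbitrarily
small values. Let $\pi^\eta$ be $\pi$ conditioned on $x>\frac12-\eta$.
For $0<s<\frac12$ the direction
$\nu=\frac12(\delta_{q_s}+\delta_{q_{-s}})-\pi^\eta$ is admissible for
small $t\ge0$. Letting $\eta\to0$, we may replace $\pi^\eta$ by
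$\delta_{q_0}$ in (\ref{second}).

Put $\theta'=u'/(2-u')$. Up to constants independent of $s$ and $s'$,
\[
K_V(q_s,q_{s'})=-\E\log(1-4\theta ss')\;,\qquad
K_U(q_s,q_{s'})=-\E\log\Big(1+\frac{4\theta\theta'ss'}
{1-\frac12\zeta(1-\theta)(1-\theta')}\Big)\;.
\]
Dividing (\ref{second}) by $8s^4$ and letting $s\to0$, we find
\[
\E\theta^2\ge(k-1)c\;\E\frac{\theta^2\theta'^2}
{\big[1-\frac12\zeta(1-\theta)(1-\theta')\big]^2}
\ge(k-1)c\,(\E\theta^2)^2\,\E(1-b\zeta)^{-2}\;.
\]
Since $\E\theta^2>0$ and $\E\zeta=e^{-\lambda}$, Jensen's inequality
gives $\kappa\le1$.
\end{proof}

If one formally sets $x=\frac12$ and $\zeta=0$, the condition $\kappa>1$
for $k=3$ reads $\alpha>3/2$. This is the instability of the evanescent
fields found in Ref.~\cite{CNRZ}. Unfrozen vertices weaken it, but we
shall now see that they do not remove it at the predicted threshold.

\subsection{Zero complexity implies instability}

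\begin{lemma}\label{numerical}
Let $k=3$ or $k=4$. If $\Sigma_\alpha(\pi)\le0$, then $\kappa>1$.
\end{lemma}

\begin{proof}
We first show that $\lambda>1.36$ for $k=3$ and $\lambda>2.34$ for
$k=4$. We then bound $\kappa$ in terms of $\lambda$.

\emph{Bounds on $\lambda_n$.} Let $a_n(r)=\sum_{j=0}^{n-1}(1-r)^j$,
which decreases in $r$. Since $\lambda_n=c\,\E[ra_n(r)]$, we have
$\lambda a_n(r_*)\le\lambda_n\le n\lambda$. By (\ref{xzeta}), the mean
$\bar x=\E x$ equals $\frac12-\sum_{n\ge1}2^{-n-1}e^{-\lambda_n}$. As
$\lambda_n\ge\lambda_3$ for $n\ge3$,
\begin{equation}\label{X}
\bar x\ge X(\lambda)=\frac12-\frac14e^{-\lambda}
-\frac18e^{-a_2(r_*)\lambda}-\frac18e^{-a_3(r_*)\lambda}\;.
\end{equation}
The pair $(a_2(r_*),a_3(r_*))$ is $(5/3,19/9)$ for $k=3$ and
$(13/7,127/49)$ for $k=4$. Two uses of Jensen's inequality give
\begin{equation}\label{jensen}
\E r\ge\frac{\bar x^{k-1}}{1-\bar x^{k-1}}\;,\qquad
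\lambda_n\le\lambda\,a_n(\E r)\;.
\end{equation}

\emph{Small $\lambda$.} We have $\Phi(0)=0$ and
$k\Phi'(y)=(1+(k-1)y)e^{-y}-1$. So $\Phi$ first increases and then
decreases, and $\Phi'\ge-1/k$. Also $\Phi(y)$ increases with $k$. For
$k=3$ we have $\Phi(2)>0$ and $3\Phi'(y)\ge y-2y^2$. Hence, for both
values of $k$,
\[
\Phi(y)\ge\frac{y^2}{18}\quad(0\le y\le\tfrac12)\;,\qquad
\Phi(y)\ge-\frac{\max(y-2,0)}{3}\ge-\frac{y^2}{24}\quad(y\ge0)\;.
\]
If $\lambda\le\frac12$, only the terms with $n\ge5$ in (\ref{series})
can be negative, and
\[
\Sigma_\alpha(\pi)\ge\frac{\lambda^2}{36}
-\frac{\lambda^2}{24}\sum_{n\ge5}\frac n{2^n}
=\frac{\lambda^2}{36}-\frac{\lambda^2}{64}>0\;.
\]

\emph{Intermediate $\lambda$.} Suppose that
$\lambda\in[\lambda_-,\lambda_+]$, and let
$0\le r_0\le X(\lambda_-)^{k-1}/(1-X(\lambda_-)^{k-1})$. By (\ref{X})
and (\ref{jensen}), $\lambda_n\le\lambda_+a_n(r_0)$. The shape of $\Phi$
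then gives $\Sigma_\alpha(\pi)\ge G_+-G_-$, with
\[
G_+=\frac12\min\{\Phi(\lambda_-),\Phi(\lambda_+)\}\;,\qquad
G_-=\sum_{n=2}^{12}\frac{\max\{0,-\Phi(\lambda_+a_n(r_0))\}}{n2^n}
+\frac{\lambda_+}{2^{12}k}\;.
\]
For $n\ge13$ we used $\Phi(\lambda_n)\ge-n\lambda_+/k$. These are finite
elementary expressions, and Table~\ref{tab} bounds them on four
intervals for each $k$. In every row $G_+>G_-$. This proves the two
lower bounds on $\lambda$.

\begin{table}[h]
\begin{tabular}{c@{\qquad}c@{\qquad}c@{\qquad}c@{\qquad}c@{\qquad}c}
\hline\hline
$k$ & $[\lambda_-,\lambda_+]$ & $X(\lambda_-)\ge$ & $r_0$ &
$G_+\ge$ & $G_-\le$\\
\hline
3 & $[0.5,\,0.9]$  & 0.250  & 0.06  & 0.0123 & 0.0118\\
3 & $[0.9,\,1.2]$  & 0.351  & 0.14  & 0.0247 & 0.0219\\
3 & $[1.2,\,1.3]$  & 0.397  & 0.18  & 0.0289 & 0.0257\\
3 & $[1.3,\,1.36]$ & 0.409  & 0.20  & 0.0286 & 0.0283\\
\hline
4 & $[0.5,\,1.3]$  & 0      & 0     & 0.0205 & 0.0170\\
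4 & $[1.3,\,2.1]$  & 0.416  & 0.07  & 0.0683 & 0.0614\\
4 & $[2.1,\,2.3]$  & 0.466  & 0.11  & 0.0758 & 0.0725\\
4 & $[2.3,\,2.34]$ & 0.4728 & 0.118 & 0.0748 & 0.0746\\
\hline\hline
\end{tabular}
\caption{Intervals of $\lambda$ on which the complexity is positive.}
\label{tab}
\end{table}

\emph{Lower bound on $\kappa$.} We claim that
\begin{equation}\label{ratio}
\E\theta^2\ge f_k(\bar x)\,\E r\;,\qquad
f_3(x)=\frac{1-x^2}{(2-x)^2}=\frac13-\frac{(1-2x)^2}{3(2-x)^2}\;,\qquad
f_4(x)=\frac{x}{2(2-x^2)}\;.
\end{equation}

For $k=4$ write $w=ux$, with $x$ independent of $u$. Then
$r\le ux/(1-u/2)=2x\theta$, so $\E\theta\ge\E r/(2\bar x)$. By convexity
we also have $\E\theta\ge\bar x^2/(2-\bar x^2)$. The product of these
two bounds gives (\ref{ratio}).

For $k=3$ we have $\theta=x/(2-x)$. With $g(x)=x^4/(1-x^2)$,
\[
\E r=\sum_{n\ge1}(\E x^n)^2\le\bar x^2+\E g(x)\;.
\]
On $(0,\frac12]$ the function $g''(x)/x^2$ increases to $680/27$. The
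function $(\theta^2)''/x^2=8(1+x)/[x^2(2-x)^4]$ decreases to $256/27$,
since its logarithmic derivative is at most $1-4+\frac83<0$. As
$f_3(\bar x)\le\frac13$, the function $\theta^2-f_3(\bar x)g$ is convex.
Jensen's inequality gives
\[
\E\theta^2-f_3(\bar x)\,\E r\ge
\frac{\bar x^2}{(2-\bar x)^2}-f_3(\bar x)\big[\bar x^2+g(\bar x)\big]=0\;,
\]
which is (\ref{ratio}).

Both functions $f_k$ increase on $[0,\frac12]$, and $c\,\E r=\lambda$.
Hence
\[
\kappa\ge(k-1)\,\lambda\,f_k(X(\lambda))\,(1-be^{-\lambda})^{-2}\;.
\]
The right side increases with $\lambda$. Indeed $X$ increases, and
$\lambda(1-be^{-\lambda})^{-2}$ has logarithmic derivative
$1/\lambda-2b/(e^\lambda-b)$, which is positive because $b<\frac12$. For
$k=3$ we have $b=2/9$ and $X(1.36)>0.415$. For $k=4$ we have $b=18/49$
and $X(2.34)>0.4739$. Therefore
\begin{align*}
k=3:&\qquad\kappa>2\times1.36\times0.3294\times1.1246>1.007\;,\\
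k=4:&\qquad\kappa>3\times2.34\times0.1334\times1.0747>1.006\;.
\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

Lemma~\ref{interpolation} gives $\alpha_c\le\alpha_2$ and the linear
lower bound on $\min\mathcal H$. The positivity of the complexity below
$\alpha_1$ holds by definition.

Suppose that $\alpha_1\le\alpha_2$, and work at $\alpha=\alpha_1$. Take
the non-trivial law $\pi$ of Lemma~\ref{existence}. By
Lemma~\ref{positive} it has zero complexity and is a minimizer, so by
Lemma~\ref{fixed} it is a solution. If it charged biased messages,
Lemma~\ref{biased} would give a negative two-step complexity, contrary
to Lemma~\ref{positive}. An unbiased field is zero, so $\pi$ must be a
law of unbiased surveys. Lemmas~\ref{numerical} and \ref{unstable} then
show that it is not a minimizer. This contradiction proves
$\alpha_2<\alpha_1$.

At $\alpha=\aSP$, the same two lemmas give a law of surveys with
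negative complexity. By continuity its complexity is still negative at a
slightly smaller density, so $\alpha_1<\aSP$. \qed

\section{Conclusions}

For bicoloring and NAE-SAT with $k=3$ and $k=4$, we have established the
following picture as the density increases:
\begin{itemize}
\item colorability is lost at a density $\alpha_c\le\alpha_2$;
\item for $\alpha_2<\alpha<\alpha_1$ the ground state energy is
extensive, although every non-trivial distribution of surveys has
positive complexity;
\item the complexity first becomes non-positive at $\alpha_1$, strictly
before the density $\aSP$ at which it vanishes on the color-symmetric
solution.
\end{itemize}
Together with Ref.~\cite{AV}, this shows that survey propagation gives
the exact threshold of 3-SAT and 4-SAT, but not of their not-all-equal
versions.

The proof does not quantify the gaps. The comparison is with the exact
number $\aSP$, of which $2.105$ is a numerical estimate for $k=3$, and
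the value of $\alpha_c$ remains open. The instability resembles that of
a spin glass in zero field, and we expect that no finite number of steps
of replica symmetry breaking gives the threshold. A natural next step is
to extend Lemma~\ref{numerical} to hierarchies of arbitrary depth.

\end{document}
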